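# The order of complexity of variational inequalities with a weakened Dunn property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Langenberg proved convergence of an extended Auxiliary Problem Principle (APP) under weakened Dunn properties, in which co-coercivity is required only relative to a solution. We determine, up to absolute constants, how many operator evaluations are needed under such a hypothesis, in the worst case over all dimensions.

Let $\alpha$ be the modulus, $R$ a bound on the initial error, $\delta$ the required residual, and $A=R/(\alpha\delta)\ge1$. Without monotonicity the order is $A^2$, and the plain APP is optimal. For monotone operators the order is
$$\min\{A^2,\ A(1+\ln B)^2\},\qquad B=\min\{\alpha L,\ \delta R/\varepsilon\}.$$
Here $L\in[1/\alpha,\infty]$ is a Lipschitz constant, the residual is taken in the $\varepsilon$-enlargement, and $0\le\varepsilon\le\delta R$. For $L=\infty$ the operator may be multi-valued. The upper bounds are attained by deterministic methods, and the lower bounds hold for randomized ones.

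**Key words:** variational inequalities, auxiliary problem principle, Dunn property, star-cocoercivity, $\varepsilon$-enlargement, lower complexity bounds

**AMS Subject Classifications:** 47H05, 47J20, 65K15, 68Q25, 90C60

## 1 Introduction

Cohen [7] solved variational inequalities by a sequence of auxiliary problems in which the operator is frozen at the current iterate. Zhu and Marcotte [22] based the convergence of such schemes on co-coercivity, also called the Dunn property. El Farouq [10] and Kaplan and Tichatschke [13] relaxed this hypothesis.

Langenberg [15] removed paramonotonicity from the analysis of the extended proximal APP of [13]. Both of his cases rest on an inequality of Dunn type in which one of the two points is a solution. He points out that such an inequality, unlike co-coercivity, admits multi-valued and non-monotone operators. He also allows residual errors and $\varepsilon$-enlargements, but gives no rate. We ask for the best rate that any method can have under his inequalities.

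Gorbunov, Loizou and Gidel [11] call the unconstrained condition *star-cocoercivity* and show that $O(A^2)$ forward steps suffice. Under full co-coercivity, Halpern's iteration needs only $O(A)$ steps, and this order is optimal [9, 16, 19]. For monotone Lipschitz operators, $O(LR/\delta)=O(\alpha LA)$ evaluations suffice, by Yoon and Ryu [21] and Cai, Oikonomou and Zheng [4]. Thus the best bound known to us for monotone operators with a weakened Dunn property is $O(\min\{A^2,\alpha LA\})$, against a lower bound of order $A$.

We close this gap. The factor $\alpha L$ can be replaced by $(1+\ln\alpha L)^2$. If an $\varepsilon$-enlargement is tolerated, no continuity is needed for acceleration at all. Our main result, Theorem 2, shows that the resulting bound is sharp throughout the range $A\ge1$, $\alpha L\ge1$, $\varepsilon\le\delta R$. This may be compared with a related weakening of smoothness in convex minimization, under which function values cannot be accelerated (Goujaud, Taylor and Dieuleveut [12]).

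Several tools are borrowed. Moving the centre of a regularization while doubling its weight is an idea of Allen-Zhu [1]. It was used for nonsmooth convex functions in [8], with a bound of order $\delta^{-2}$ times a cubed logarithm, and for stochastic saddle point problems in [6]. Lower bounds for the nonsmooth convex problem are given in [14]. Our accuracy measure and final averaging step follow Monteiro and Svaiter [17]. Randomly rotated chains, which reveal one coordinate per evaluation, come from [5, 18, 20]. The main new ingredient is a nonlinear monotone chain whose weakened Dunn modulus stays fixed while its Lipschitz constant grows exponentially.

Section 2 fixes the assumptions and the computational model. Sections 3 and 4 prove the upper and lower bounds, and Section 5 discusses their scope.

## 2 Statement of Problem & weakened Dunn property

Let $K\subset\mathbb R^n$ be closed and convex with normal cone $N_K$, and let $\mathcal F,\mathcal Q:\mathbb R^n\to2^{\mathbb R^n}$. We consider the problem
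$$\text{find }x^*\in K,\ f^*\in\mathcal F(x^*),\ q^*\in\mathcal Q(x^*):\qquad\langle f^*+q^*,x-x^*\rangle\ge0\quad\forall x\in K.\tag{1}$$
With $\mathcal M:=\mathcal Q+N_K$ and $\mathcal T:=\mathcal F+\mathcal M$, it reads $0\in\mathcal T(x^*)$. All norms are Euclidean.

**Assumption A**

**(A.1)** $\mathcal Q$ is monotone, $\mathcal M$ is maximal monotone, and $\operatorname{dom}\mathcal M\subset\operatorname{dom}\mathcal F$.

**(A.2)** There are $\alpha>0$ and a solution of (1) such that
$$\langle f-f^*,y-x^*\rangle+s(y)\ \ge\ \alpha\|f-f^*\|^2\qquad\forall y\in\operatorname{dom}\mathcal M,\ f\in\mathcal F(y),\tag{2}$$
where either $s\equiv0$ or $s(y)\equiv\langle f^*+q^*,y-x^*\rangle$.

**(A.3)** A point $x^0\in\operatorname{dom}\mathcal M$ with $\|x^0-x^*\|^2+\alpha s(x^0)\le R^2$ is given.

The second choice of $s$ gives inequality (3) of [15], used in Case 1 there. The choice $s\equiv0$, with the whole operator placed in $\mathcal F$, gives inequality (4) of [15], used in Case 2. We impose these inequalities at boundary points of $K$ as well. For both choices, (1) and the monotonicity of $\mathcal Q$ imply
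$$\langle b+f^*,y-x^*\rangle\ \ge\ s(y)\ \ge\ 0\qquad\forall y\in\operatorname{dom}\mathcal M,\ b\in\mathcal M(y).\tag{3}$$
If $K=\mathbb R^n$, $\mathcal Q=0$ and $\mathcal F$ is single-valued, both versions of (2) become
$$\langle\mathcal F(y),y-x^*\rangle\ge\alpha\|\mathcal F(y)\|^2\qquad\forall y\in\mathbb R^n.\tag{4}$$

The next two assumptions are used only where stated.

**Assumption A (continuation)**

**(A.4)** $\mathcal F$ is monotone and $\mathcal T$ is maximal monotone.

**(A.5)** A number $L\in[1/\alpha,\infty]$ is given. If $L<\infty$, then $\mathcal F$ is single-valued and $L$-Lipschitz on $\mathbb R^n$.

**Example 1.** The subdifferential of $\frac12(\max_i|x_i|)^2$, with $K=\mathbb R^n$ and $\mathcal Q=0$, satisfies (A.2) with $\alpha=1$ and (A.4). For $n\ge2$ it is multi-valued, hence not co-coercive (cf. [12]).

**Definition 1.** A point $x$ is a *$\delta$-solution* if $\mathcal T(x)$ contains a vector of norm at most $\delta$. Under (A.4), it is a *$(\delta,\varepsilon)$-solution* if such a vector lies in the enlargement [2]
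$$\mathcal T_\varepsilon(x):=\{v:\ \langle t-v,y-x\rangle\ge-\varepsilon\ \ \forall y,\ \forall t\in\mathcal T(y)\}.$$

By maximality, the two notions agree for $\varepsilon=0$.

**Definition 2.** A *method with $N$ calls* successively chooses $N$ points of $\mathbb R^n$, receives an element of $\mathcal F$ at each of them (if there is one), and then returns a point. Each choice is a measurable function of the earlier answers and of a random seed. The method knows $K,\mathcal Q,x^0,\alpha,R,L,\delta,\varepsilon$.

Throughout, $0<\delta\le R/\alpha$ and $0\le\varepsilon\le\delta R$. With $\delta R/0:=\infty$, we put
$$A:=\frac R{\alpha\delta},\qquad B:=\min\Big\{\alpha L,\frac{\delta R}\varepsilon\Big\},\qquad\Phi:=\min\{A^2,\ A(1+\ln B)^2\}.$$

## 3 A restarted APP-method and its complexity

Given $x\in\operatorname{dom}\mathcal M$, $\chi_0\ge2/\alpha$ and $\mu\ge0$, put $y^0:=x$ and $\chi_i:=\chi_0+i\mu$. For $i=0,1,\dots$ obtain $f^i\in\mathcal F(y^i)$ and solve
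$$(P^i)\qquad f^i+b^{i+1}+\chi_i(y^{i+1}-y^i)+\mu(y^{i+1}-x)=0,\qquad b^{i+1}\in\mathcal M(y^{i+1}).$$
By (A.1) this problem has a unique solution. We call the process $\mathrm{APP}(x,\chi_0,\mu)$. For $\mu=0$ it is the plain APP with a quadratic distance. We write $g^i:=f^i-f^*$.

The first estimate uses the Lyapunov function of Kaplan and Tichatschke (see [15]).

**Lemma 1.** *Under (A.1) and (A.2), for every $k$,*
$$\sum_{i<k}\Big(\alpha\|g^i\|^2+\frac1\alpha\|y^{i+1}-y^i\|^2\Big)\le\chi_k\big(\|x-x^*\|^2-\|y^k-x^*\|^2\big)+2\big(s(x)-s(y^k)\big).$$

*Proof.* Let $r_i=\|y^i-x^*\|$ and $\Delta=y^{i+1}-y^i$. From $(P^i)$ and (3),
$$2s(y^{i+1})+2\langle g^i,y^{i+1}-x^*\rangle\le\chi_i(r_i^2-r_{i+1}^2-\|\Delta\|^2)+\mu(r_0^2-r_{i+1}^2).$$
From (2) and Young's inequality,
$$2\langle g^i,y^{i+1}-x^*\rangle\ge\alpha\|g^i\|^2-\alpha^{-1}\|\Delta\|^2-2s(y^i).$$
Combine these, use $\chi_i\ge2/\alpha$ and $\chi_i+\mu=\chi_{i+1}$, and sum over $i$. □

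For $\mu=0$, the computable vectors
$$a^i:=f^i+b^i=g^i-g^{i-1}-\chi_0(y^i-y^{i-1}),\qquad i\ge1,\tag{5}$$
belong to $\mathcal T(y^i)$. This gives the familiar quadratic bound (cf. [11]).

**Proposition 1.** *Under (A.1)–(A.3), $\mathrm{APP}(x^0,2/\alpha,0)$ finds a $\delta$-solution with $\lceil24A^2\rceil+1$ calls.*

*Proof.* By (5), $\|a^i\|^2\le6(\|g^i\|^2+\|g^{i-1}\|^2+\alpha^{-2}\|y^i-y^{i-1}\|^2)$. Lemma 1 then yields $\sum_{i\ge1}\|a^i\|^2\le24R^2/\alpha^2$. Return the iterate with the smallest $\|a^i\|$. □

For the rest of this section assume (A.1)–(A.4).

**Algorithm 1: restarted APP**

1. Choose an integer $m\ge1$. Put $\ell:=\lceil540\,mA\rceil$ and $\mu_j:=2^{j+1}/(\alpha\ell)$.
2. For $j=0,\dots,m-1$, perform $\ell$ steps of $\mathrm{APP}(x^j,2/\alpha,\mu_j)$ and set $x^{j+1}:=y^\ell$.
3. Perform $\ell$ steps of $\mathrm{APP}(x^m,\ell\mu_m,0)$ and return the mean $\bar y$ of $y^1,\dots,y^{\ell-1}$.

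For the analysis, define the exact proximal points $z^j$ and their residuals by
$$v^j:=\mu_j(x^j-z^j)\in\mathcal T(z^j).$$
Put $\omega:=R/(\alpha\ell)$, $\sigma_j:=s(x^j)/(\alpha\ell^2)$ and $\eta:=54\,m\omega$. Then $\eta\le\delta/10$.

**Lemma 2.** *For $0\le j\le m$ we have $\|x^j-x^*\|\le R$ and $\|v^j\|^2+32\sigma_j\le\eta^2$.*

*Proof.* By Lemma 1, run $j$ does not increase the function $\|\cdot-x^*\|^2+2s(\cdot)/(2/\alpha+\ell\mu_j)$ from $x^j$ to $x^{j+1}$. The coefficient of $s$ is at most $\alpha$ and decreases with $j$. So the first assertion follows from (A.3).

Fix $j$ and write $x,z,v,\mu$ for $x^j,z^j,v^j,\mu_j$. Resolvents are firmly nonexpansive, so $\|x-z\|\le R$ and $\|z-x^*\|\le R$. Split $v=f^z+b^z$ with $f^z\in\mathcal F(z)$ and $b^z\in\mathcal M(z)$. Then (2) and (3) give
$$\|f^z-f^*\|^2\le\alpha^{-1}\langle v,z-x^*\rangle\le\ell\omega\|v\|.\tag{6}$$

Now let $j<m$. In run $j$,
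$$\chi_{i+1}(y^{i+1}-z)+b^{i+1}-b^z=\chi_i(y^i-z)-(f^i-f^z).$$
Squaring, and using the monotonicity of $\mathcal M$ and $\mathcal F$, we get
$$\chi_{i+1}^2\|y^{i+1}-z\|^2\le\chi_i^2\|y^i-z\|^2+\|f^i-f^z\|^2.\tag{7}$$

Let $E:=\mu\|x^{j+1}-z\|$, and note that $\chi_0\le\ell\mu\le\chi_\ell\le2\ell\mu$. We have $\|x-x^*\|^2-\|y^\ell-x^*\|^2\le2R\|y^\ell-x\|$ and $\mu\|y^\ell-x\|\le\|v\|+E$. Lemma 1 therefore gives
$$\sum_{i<\ell}\|g^i\|^2\le\ell^2\big[4\omega(\|v\|+E)+2(\sigma_j-\sigma_{j+1})\big].$$
Also $\chi_0^2\|x-z\|^2\le\chi_0R\,\ell\|v\|=2\ell^2\omega\|v\|$. Summing (7) and inserting these estimates and (6), we obtain
$$E^2\le12\omega\|v\|+8\omega E+4(\sigma_j-\sigma_{j+1}).$$
Since $8\omega E\le E^2/2+32\omega^2$, it follows that
$$E^2\le24\omega\|v\|+64\omega^2+8(\sigma_j-\sigma_{j+1}).\tag{8}$$

Put $v'=v^{j+1}$. As $\mu_{j+1}=2\mu$, the monotonicity of $\mathcal T$ at $z$ and $z^{j+1}$ reads
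$$\langle v'-v,v'\rangle\le\langle v'-v,\ 2\mu(x^{j+1}-z)\rangle.$$
The left side equals $\frac12(\|v'\|^2-\|v\|^2+\|v'-v\|^2)$, and the right side is at most $\frac12\|v'-v\|^2+2E^2$. Hence $\|v'\|^2\le\|v\|^2+4E^2$. By (8), the numbers $W_j:=(\|v^j\|^2+32\sigma_j)^{1/2}$ satisfy
$$W_{j+1}^2\le W_j^2+96\omega W_j+256\omega^2\le(W_j+48\omega)^2.$$
Finally $\|v^0\|\le2\omega$ and $\sigma_0\le\omega^2$, so $W_j\le(6+48j)\omega\le\eta$. □

**Lemma 3.** *The point $\bar y$ is a $(\delta,\ 122\,m2^{-m}\delta R)$-solution.*

*Proof.* Use the notation of the preceding proof with $j=m$, and consider step 3, in which $\chi:=\ell\mu$. Put
$$X:=\mu\max_{i\le\ell}\|y^i-x\|,\qquad S:=\sum_{i<\ell}\|g^i\|^2.$$
Lemmas 1 and 2 give $S\le\ell^2(2\omega X+\eta^2/16)$. The argument for (7) now yields
$$\chi\|y^{i+1}-z\|\le\big(\chi^2\|y^i-z\|^2+\|f^i-f^z\|^2\big)^{1/2}+\|v\|.$$
Since $\chi\|x-z\|=\ell\|v\|$, induction gives
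$$\chi\|y^k-z\|\le(\ell+k)\|v\|+\Big(\sum_{i<k}\|f^i-f^z\|^2\Big)^{1/2}.$$
Together with (6), this implies
$$X\le3\eta+\big(4\omega X+\eta^2/8+2\omega\eta\big)^{1/2}.$$
If $X>4\eta$, the right side is smaller than $X$, because $\omega\le\eta/54$. Thus $X\le4\eta$, and so $S\le\ell^2\eta^2/4$.

Let $k=\ell-1\ge\ell/2$, and let $\bar a$ be the mean of $a^1,\dots,a^k$. By (5),
$$\|\bar a\|=\frac1k\|g^k-g^0-\chi(y^k-x)\|\le10\eta\le\delta.$$
Averaging the inequalities $\langle a^i-t,y^i-y\rangle\ge0$ for $t\in\mathcal T(y)$ shows that $\bar a\in\mathcal T_{\bar\varepsilon}(\bar y)$, where $\bar\varepsilon=\frac1k\sum_{i=1}^k\langle a^i,y^i-\bar y\rangle$. Summation by parts gives
$$\begin{aligned}\sum_{i=1}^k\langle a^i,y^i-x\rangle&\le\langle g^k,y^k-x\rangle-\sum_{i<k}\Big(\langle g^i,y^{i+1}-y^i\rangle+\frac\chi2\|y^{i+1}-y^i\|^2\Big)\\&\le\frac{\sqrt S\,X}\mu+\frac S{2\chi}\ \le\ \frac{17\,\ell\eta^2}{8\mu}.\end{aligned}$$
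Since $\|\bar a\|\|\bar y-x\|\le40\eta^2/\mu$, we get $\bar\varepsilon\le45\eta^2/\mu$. It remains to insert $\eta/\mu=27\,m2^{-m}R$ and $\eta\le\delta/10$. □

For Lipschitz operators we replace step 3 by the following known method.

**Lemma 4** (see [4, Theorem 3.2]). *Let $F$ be monotone and $L'$-Lipschitz on $\mathbb R^n$, let $\mathcal M$ be maximal monotone, and let $0\in F(z)+\mathcal M(z)$. Started at $x$, the composite extra anchored gradient method produces after $k$ steps, with $O(k)$ evaluations of $F$, a point $y$ and $w\in F(y)+\mathcal M(y)$ with $\|w\|\le83L'\|x-z\|/k$.*

The bound stated in [4] is $\|w\|^2\le20(6\|x^+-x\|^2+\|x-z\|^2)/(tk)^2$, where $t=0.31/L'$ and $x^+$ is the forward-backward step from $x$ with step size $t$. Our form follows from $\|x^+-z\|\le1.31\|x-z\|$.

**Theorem 1.** *Under (A.1)–(A.5), a deterministic method finds a $(\delta,\varepsilon)$-solution with at most $C_0\Phi$ calls, where $C_0$ is an absolute constant.*

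*Proof.* Proposition 1 gives the bound $O(A^2)$.

If $\varepsilon>0$, take the least $m\ge1$ with $122\,m2^{-m}\le\varepsilon/(\delta R)$. By Lemma 3, Algorithm 1 succeeds with $(m+1)\ell=O(A(1+\ln(\delta R/\varepsilon))^2)$ calls.

If $L<\infty$, take the least $m\ge1$ with $2^m\ge\alpha L$ and carry out steps 1 and 2. The operator $F=\mathcal F+\mu_m(\cdot-x^m)$ is $\ell\mu_m$-Lipschitz, and $z^m$ is the zero of $F+\mathcal M$. By Lemmas 2 and 4, $83\ell$ further steps from $x^m$ give $w\in F(y)+\mathcal M(y)$ with $\|w\|\le\eta$. Strong monotonicity implies $\mu_m\|y-z^m\|\le\eta$. Hence $w-\mu_m(y-x^m)\in\mathcal T(y)$ has norm at most $3\eta\le\delta$. This takes $O(A(1+\ln\alpha L)^2)$ calls.

Choose the cheapest of the applicable methods. □

## 4 Lower bounds

In this section $K=\mathbb R^n$, $\mathcal Q=0$ and $x^0=0$. All operators are continuous and satisfy (4) at every zero, with one common modulus. They therefore belong to both cases of [15], with vanishing auxiliary operators. Auxiliary symbols from Section 3 are reassigned.

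We begin with two general tools. Let $V$ be an $n\times d$ matrix with orthonormal columns $V_1,\dots,V_d$. For $\theta>0$ put
$$O_k(V):=\{x:\ |\langle V_p,x\rangle|<\tfrac\theta2(1+\|x\|)\ \text{ for }k\le p\le d\}.$$

**Lemma 5** (cf. [5, 20]). *Let $N<d$ and $n\ge d+16d^2/\theta^2$. Let $\mathcal F_V(x)$ and $\mathcal F_V^k(x)$, $1\le k\le N$, be continuous in $(V,x)$. Suppose that $\mathcal F^k_V$ depends on $V$ only through $V_1,\dots,V_k$ and agrees with $\mathcal F_V$ on $O_k(V)$. Then for every method with $N$ calls there is a $V$ such that its output for $\mathcal F_V$ lies in $O_{N+1}(V)$ with probability at least $3/4$.*

*Proof.* Draw $V$ uniformly and answer call $k$ with $\mathcal F^k_V$. Let $\hat x^1,\dots,\hat x^N$ be the resulting queries and $\hat x^{N+1}$ the output. Given the seed and $V_1,\dots,V_{k-1}$, the point $\hat x^k$ is fixed, and each $V_p$ with $p\ge k$ is uniform on the unit sphere of a space of dimension $n-k+1$. By Chebyshev's inequality, each condition defining $O_k(V)$ fails for $\hat x^k$ with probability at most $4/(\theta^2(n-d))$.

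There are at most $d^2$ such conditions. So, with probability at least $3/4$, we have $\hat x^k\in O_k(V)$ for all $k\le N+1$. On this event the run coincides with the run for $\mathcal F_V$. Fubini's theorem provides a fixed $V$. □

**Lemma 6.** *Let $\mathcal F=\mathcal F_1+\mathcal F_2$, $r>0$ and $0<a\le1$. Suppose that:*

- *$\mathcal F_1$ has a zero $\bar x$ with $\|\bar x\|\le r/3$, and satisfies (4) with modulus $a$ at each of its zeros of norm at most $r$;*
- *$\mathcal F_2(x)=0$ for $\|x\|\le r$, and otherwise $\mathcal F_2(x)$ is a positive multiple of $x$ of norm at most $\|x\|-r$.*

*Then $\mathcal F(\bar x)=0$, and $\mathcal F$ satisfies (4) with modulus $a/2$ at all its zeros. Moreover, $\|\mathcal F_2(x)\|\le2\|\mathcal F(x)\|$ and $\|\mathcal F_1(x)\|\le3\|\mathcal F(x)\|$ for all $x$.*

*Proof.* For a common zero $x^*$ of $\mathcal F_1$ and $\mathcal F_2$,
$$\langle\mathcal F(x),x-x^*\rangle\ge a\|\mathcal F_1(x)\|^2+\|\mathcal F_2(x)\|(\|x\|-\|x^*\|)\ge a\big(\|\mathcal F_1(x)\|^2+\|\mathcal F_2(x)\|^2\big).$$
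Taking $x^*=\bar x$ shows that every zero of $\mathcal F$ is a common zero, and (4) follows. For $\|x\|>r$ we have $\|x\|-\|\bar x\|\ge\frac12\|x-\bar x\|$, so the first inequality gives $\|\mathcal F_2(x)\|\le2\|\mathcal F(x)\|$. The last claim follows by the triangle inequality. □

Without monotonicity, a threshold chain in the style of [5] is enough.

**Proposition 2.** *Let $N+1\le(A/36)^2$ and let $n$ be sufficiently large. For every method with $N$ calls there is a $(1/\alpha)$-Lipschitz operator satisfying (A.1)–(A.3) for which the method returns a $\delta$-solution with probability at most $1/4$.*

*Proof.* Let $d=N+1$. For $\xi\in\mathbb R^d$ put $\xi_0:=-3$ and
$$G_p(\xi):=\min\{1,\ (-\xi_{p-1}-1)_+,\ (\xi_p+3)_+\},\qquad1\le p\le d.$$
The map $G$ is $\sqrt2$-Lipschitz and bounded by $\sqrt d$. Its zeros are the points with all coordinates at most $-3$. At each of them (4) holds with modulus $1$, since $G_p(\xi)(\xi_p+3)\ge G_p(\xi)^2$.

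Let $r=9\sqrt d$, let $P_r$ be the projection onto the ball of radius $r$, and set
$$\mathcal F_V(x):=\min\{1,(3-\|x\|/r)_+\}\,VG(V^\top x)+(x-P_rx).$$
This operator is $3$-Lipschitz. By Lemma 6 it has modulus $1/2$ and a zero of norm $3\sqrt d$.

Take $\theta=1/(1+3r)$. If $x\in O_k(V)$ and $\|x\|\le3r$, then $G_p(V^\top x)=0$ for $p>k$. So Lemma 5 applies, with $\mathcal F_V^k$ obtained by deleting these components.

Suppose that $x\in O_d(V)$ and $\|\mathcal F_V(x)\|\le1/4$. Lemma 6 gives $\|x\|\le2r$, and then $\|G(\xi)\|\le3/4$ for $\xi=V^\top x$. But $\xi_d>-2$, and the first $p$ with $\xi_p>-2$ has $G_p(\xi)=1$, a contradiction.

Finally pass to $\frac b{3\alpha}\mathcal F_V(\cdot/b)$ with $b=R/(3\sqrt d)$. The threshold $1/4$ becomes $R/(36\alpha\sqrt d)\ge\delta$. □

We now turn to monotone operators, and construct the inverse of the chain. For $U,t\ge0$ let
$$\lambda(U):=\sqrt{1+U},\qquad\psi:=e^{-\lambda},\qquad\phi:=2(1+\lambda)e^{-\lambda},\qquad Z(t):=(\sqrt t-1)_+^4.$$
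Direct calculation gives
$$\phi'=-\psi,\qquad\phi''=\frac\psi{2\lambda},\qquad0<-\phi'''\le\frac{\phi''}\lambda,\qquad\phi\le4\lambda\psi=8\lambda^2\phi'',\tag{9}$$
$$Z'(t)=2t(1-t^{-1/2})_+^3,\qquad(Z')^2\le4Z\min\{1,\sqrt Z\},\qquad t^2\le4t+16Z(t).\tag{10}$$

Put $c:=2^{-15}$ and $\beta:=2^{24}$. Fix $d$ and a real $m\ge1$, and let $\tau:=\phi(m^2)/m^2$. As $\lambda(m^2)\le m+1$, we have
$$\phi(m^2)\ge2e^{-m},\qquad2/\tau\le m^2e^m\le e^{2m}.\tag{11}$$
For $g\in\mathbb R^d_+$ define $U_p:=g_1+\dots+g_p$, with $U_0=0$, and
$$\kappa_i:=c\int_0^{g_i}\phi''(U_{i-1}+t)Z'(t)\,dt,\qquad w_p:=\phi(U_p)-\sum_{i\le p}\kappa_i,\qquad\Lambda_p(g):=\tau U_p-(w_p)_+.$$

If all $g_i\le1$, the $\kappa_i$ vanish, and $\Lambda_p$ reaches zero only when $U_p=m^2$. Entries larger than $1$ make it reach zero sooner. This keeps $\|g\|^2$ below a fixed multiple of $U_d$, which is what the weakened Dunn property requires. The next lemma shows that this correction preserves monotonicity.

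**Lemma 7.**

*(a) If $w_k>0$, then $\sum_{i\le k}g_i^2\le\beta U_k$.*

*(b) $\Lambda$ is strongly monotone on $\mathbb R^d_+$ with modulus $\tau/2$.*

*Proof.* An index $i$ on $\lambda,\psi,\phi,\phi''$ denotes evaluation at $U_i$. On $Z,Z'$ it denotes evaluation at $g_i$. Since $\phi''$ decreases,
$$\kappa_i\ge c\,\phi_i''Z_i.\tag{12}$$

(a) By (9) and (12), $c\sum_{i\le k}Z_i\le8(1+U_k)$. Then (10) gives $\sum_{i\le k}g_i^2\le4U_k+2^{22}(1+U_k)$, which suffices if $U_k\ge1$. If $U_k<1$, use $\sum_{i\le k}g_i^2\le U_k^2$.

(b) Move along a segment of $\mathbb R^d_+$ with direction $h$. Denote derivatives along it by a dot, and put $u_p:=h_1+\dots+h_p$. The identity
$$2u_ph_p=h_p^2+u_p^2-u_{p-1}^2\tag{13}$$
gives $\tau\sum_pu_ph_p\ge\frac\tau2\|h\|^2$.

The function $(w_p)_+$ is absolutely continuous along the segment. Almost everywhere, its derivative is $\dot w_p$ if $w_p>0$ and zero otherwise. Since $w_p$ is nonincreasing in $p$, the indices with $w_p>0$ form a set $\{1,\dots,P\}$. It therefore suffices to prove, for $P\ge1$, that
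$$J:=-\sum_{p\le P}\dot w_ph_p\ge0.$$

We have $\dot\kappa_i=a_ih_i-b_iu_{i-1}$, where
$$a_i:=c\,\phi_i''Z_i',\qquad b_i:=c\int_0^{g_i}|\phi'''(U_{i-1}+t)|\,Z'(t)\,dt.$$
Put $\gamma_i:=\psi_{i-1}-\psi_i=\int_0^{g_i}\phi''(U_{i-1}+t)\,dt$, and define $X_1,X_2,X_3\ge0$ by
$$X_1^2=\sum_{i\le P}\psi_ih_i^2,\qquad X_2^2=\sum_{i\le P}\gamma_iu_{i-1}^2,\qquad X_3^2=\psi_Pu_P^2.$$
By (13) and summation by parts,
$$J=\tfrac12(X_1^2+X_2^2+X_3^2)+\sum_{i\le P}(a_ih_i-b_iu_{i-1})(u_P-u_{i-1}).\tag{14}$$

To estimate the last sum, we use $w_P>0$ in the form
$$\sum_{i\le P}\kappa_i\le4\lambda_P\psi_P.\tag{15}$$
Fix $i\le P$ and let $\varrho:=\lambda_P/\lambda_i\ge1$. From (12) and (15),
$$cZ_i\le8\varrho\,\lambda_i^2e^{-(\varrho-1)\lambda_i}.$$
The factor $\lambda_i^2e^{-(\varrho-1)\lambda_i}$ is always at most $\lambda_i^2e^{1-\varrho}$. For $\varrho\ge3$ it decreases in $\lambda_i\ge1$, so it is at most $e^{1-\varrho}$. Since $8\varrho^3e^{1-\varrho}<32$, $32c=32^{-2}$ and $3c<1/32$, we conclude that
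$$c\varrho\sqrt{Z_i}\le\frac{\lambda_i}{32},\qquad c\varrho\min\{1,\sqrt{Z_i}\}\le\frac1{32}.\tag{16}$$
In particular, $cZ_i'\le\lambda_i^2/(16\lambda_P)$ by (10).

Three estimates follow. First, by (10), (12) and (16),
$$\frac{a_i^2}{\psi_i}=\frac{c^2\phi_i''(Z_i')^2}{2\lambda_i}\le\frac{2c\,\kappa_i\min\{1,\sqrt{Z_i}\}}{\lambda_i}\le\frac{\kappa_i}{16\lambda_P}.$$
Second, $\phi_i''Z_i'\le2g_i\phi_i''\le2\gamma_i$, so that
$$\frac{a_i^2}{\psi_i}\le\frac{c^2Z_i'}{\lambda_i}\,\gamma_i\le\frac{\gamma_i}4.$$
Third, $Z'(t)/(1+U_{i-1}+t)$ is nondecreasing in $t$ by (10). The Cauchy–Schwarz inequality and (9) thus give
$$b_i^2\le\gamma_i\,c^2\int_0^{g_i}\frac{\phi''(U_{i-1}+t)Z'(t)^2}{1+U_{i-1}+t}\,dt\le\gamma_i\kappa_i\frac{cZ_i'}{\lambda_i^2}\le\frac{\gamma_i\kappa_i}{16\lambda_P}.$$

By (15) and Cauchy–Schwarz, these three estimates imply, in turn,
$$\Big|\sum_{i\le P}a_ih_iu_P\Big|\le\tfrac12X_1X_3,\qquad\Big|\sum_{i\le P}a_ih_iu_{i-1}\Big|\le\tfrac12X_1X_2,\qquad\Big|\sum_{i\le P}b_iu_{i-1}u_P\Big|\le\tfrac12X_2X_3.$$
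The remaining term $\sum b_iu_{i-1}^2$ in (14) is nonnegative. Hence
$$2J\ge X_1^2+X_2^2+X_3^2-X_1X_2-X_1X_3-X_2X_3\ge0.\qquad\square$$

Consider the compact convex set
$$C:=\Big\{g\in\mathbb R^d_+:\ U_d\le m^2,\ \ \sum_{i\le p}g_i^2\le\beta U_p\ \text{ for all }p\Big\}.$$
It contains every $g\in[0,1]^d$ with $U_d\le m^2$. For $\xi\in\mathbb R^d$, let $G(\xi)$ be the point $g\in C$ with
$$\langle\Lambda(g)-\xi,\ g'-g\rangle\ge0\qquad\forall g'\in C.\tag{17}$$
Define $G^k(\xi)$ in the same way on $C_k:=\{g\in C:g_p=0\text{ for }p>k\}$. It depends only on $\xi_1,\dots,\xi_k$. By the continuity of $\Lambda$, Lemma 7(b) and (11), these maps are well defined, monotone and $e^{2m}$-Lipschitz.

**Lemma 8.**

*(a) If $\xi_k\le0$ and $\xi_p\le\xi_k$ for all $p>k$, then $G(\xi)=G^k(\xi)$.*

*(b) The zeros of $G$ are the points with all coordinates at most $-\phi(0)$. At each of them $G$ satisfies (4) with modulus $2^{-28}$.*

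*(c) If $\|G(\xi)\|<\frac12\min\{1,m^2/\sqrt d\}$, then $\xi_p\le-e^{-m}$ for all $p$.*

*Proof.* (a) Let $g=G^k(\xi)$, and suppose that $\Lambda_k(g)<\xi_k$. For small $t>0$, the point $g'=g+te_k$ still has $\Lambda_k(g')<0$. At this point $\phi(U_k)\ge w_k>\tau U_k$. Thus $U_k<m^2$, and Lemma 7(a) shows that $g'\in C_k$. This contradicts the inequality defining $g$.

Hence $\Lambda_p(g)=\Lambda_k(g)\ge\xi_k\ge\xi_p$ for all $p>k$. Setting the coordinates after the $k$-th to zero maps $C$ into $C_k$. These two facts show that $g$ satisfies (17).

(b) The description of the zeros follows from (17), because $\Lambda_p(0)=-\phi(0)$ and $C$ contains the unit vectors. Let $\xi^*$ be a zero and $g=G(\xi)$. Taking $g'=0$ in (17) gives
$$\langle g,\xi-\xi^*\rangle\ge\sum_pg_p\big(\phi(0)-\phi(U_p)\big)\ge\int_0^{U_d}\big(\phi(0)-\phi(t)\big)\,dt\ge\frac1{16}\min\{U_d,U_d^2\}.$$
Here we used $\phi(0)-\phi(t)\ge e^{-\sqrt2}\min\{t,1\}$. On the other hand, $\|g\|^2\le\min\{\beta U_d,U_d^2\}$, and the claim follows.

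(c) For $g=G(\xi)$ we have $g_i<1$ for all $i$ and $U_d<m^2/2$. So all $\kappa_i$ vanish, and $g+te_p\in C$ for small $t>0$. By (17) and (11),
$$\xi_p\le\tau U_p-\phi(U_p)\le-\tfrac12\phi(m^2)\le-e^{-m}.\qquad\square$$

It remains to rotate $G$. We do this in a way that preserves monotonicity and (4), and that permits queries of arbitrary norm.

**Lemma 9.** *Let $N\ge1$, $m\ge1$ and $d=2N$. Put*
$$\delta_0:=\tfrac1{20}\min\{1,m^2/\sqrt d\},\qquad\rho:=\tfrac12e^{-m}\sqrt N.$$
*For sufficiently large $n$ and every method with $N$ calls, there is a monotone $2e^{2m}$-Lipschitz operator on $\mathbb R^n$ with the following properties. It has a zero of norm at most $2\sqrt d$, it satisfies (4) with modulus $\alpha_0:=2^{-29}$ at all its zeros, and the method returns a $(\delta_0,\delta_0\rho)$-solution with probability at most $1/4$.*

*Proof.* Let $r=6\sqrt d$, $\mathbf p=(1,2,\dots,d)$ and
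$$H(x):=\int_0^{\|x\|}\min\{1,(t-r)_+\}\,dt.$$
The function $H$ is convex, and its gradient is $1$-Lipschitz and bounded by $1$. Choose $\theta>0$ so small that
$$\theta\|\mathbf p\|\le\tfrac14,\qquad\theta dm^2\le\tfrac12,\qquad\theta\big(d(r+3)+r+2+\rho\big)<\tfrac12e^{-m}.\tag{18}$$
Put $\pi(x):=\theta(H(x)+r+2)$, so that $\pi(x)\ge\theta(1+\|x\|)$. Define
$$\xi(x):=V^\top x-\pi(x)\mathbf p,\qquad g(x):=G(\xi(x)),\qquad\nu(x):=1-\theta\langle\mathbf p,g(x)\rangle\in[\tfrac12,1],$$
$$\mathcal F_V(x):=Vg(x)+\nu(x)\nabla H(x).$$

*Monotonicity and Lipschitz constant.* Let primes denote values at a second point $x'$. By the convexity of $H$,
$$\langle\nu\nabla H(x)-\nu'\nabla H(x'),x-x'\rangle\ge(\nu-\nu')\big(H(x)-H(x')\big)=-(\pi-\pi')\langle\mathbf p,g-g'\rangle.$$
Therefore $\langle\mathcal F_V(x)-\mathcal F_V(x'),x-x'\rangle\ge\langle g-g',\xi-\xi'\rangle\ge0$. A Lipschitz constant of $\mathcal F_V$ is $(1+\theta\|\mathbf p\|)^2e^{2m}+1\le2e^{2m}$.

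*Property (4).* The point $\bar x=-\phi(0)(V_1+\dots+V_d)$ has norm at most $2\sqrt d=r/3$, and $g(\bar x)=0$ by Lemma 8(b). If $g(x^*)=0$ and $\|x^*\|\le r$, then $x^*$ minimizes $\pi$, and so
$$\langle Vg(x),x-x^*\rangle=\langle g(x),\xi(x)-\xi(x^*)\rangle+\big(\pi(x)-\pi(x^*)\big)\langle\mathbf p,g(x)\rangle\ge2^{-28}\|g(x)\|^2.$$
Thus Lemma 6 applies with $\mathcal F_1=Vg$ and $\mathcal F_2=\nu\nabla H$.

*Information revealed by a call.* If $x\in O_k(V)$, then $|\langle V_p,x\rangle|\le\pi(x)/2$ for $p\ge k$. So $\xi(x)$ satisfies the hypothesis of Lemma 8(a). Replacing $G$ by $G^k$ gives the operators $\mathcal F_V^k$ required in Lemma 5. It now suffices to show that $O_{N+1}(V)$ contains no $(\delta_0,\delta_0\rho)$-solution.

*Failure of the output.* Suppose that $x\in O_{N+1}(V)$, and that $v$ lies in the $\delta_0\rho$-enlargement of $\mathcal F_V$ at $x$, with $\|v\|\le\delta_0$. As in the Brønsted–Rockafellar property [3], let $z$ solve
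$$\mathcal F_V(z)+(\delta_0/\rho)(z-x)=v.$$
Testing the enlargement at $z$ gives $\|z-x\|\le\rho$, and hence $\|\mathcal F_V(z)\|\le2\delta_0$.

By Lemma 6, $\|g(z)\|\le6\delta_0$ and $\|\nabla H(z)\|\le8\delta_0<1$. The latter gives $\|z\|<r+1$ and $\pi(z)\le\theta(r+3)$. For $p>N$, Lemma 8(c) and $x\in O_{N+1}(V)$ now yield
$$\langle V_p,z\rangle\le-e^{-m}+\theta d(r+3),\qquad\langle V_p,x\rangle\ge-\theta(r+2+\rho).$$
By (18), $\langle V_p,x-z\rangle>\frac12e^{-m}$ for these $N$ indices. Thus $\|x-z\|>\rho$, a contradiction. □

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $A\ge1$, $\alpha L\ge1$, $0\le\varepsilon\le\delta R$ and $1\le N\le c_0\Phi$, and let $n$ be sufficiently large. For every method with $N$ calls there is a problem satisfying (A.1)–(A.5) on which the method returns a $(\delta,\varepsilon)$-solution with probability at most $1/4$. In this problem $K=\mathbb R^n$, $\mathcal Q=0$, and $\mathcal F$ is continuous and satisfies (4) at every solution.*

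*Proof.* The argument uses only $1\le B\le\min\{\alpha L,\delta R/\varepsilon\}$. If $B=\infty$ we may therefore replace it by $e^A$, which leaves $\Phi=A^2$ unchanged.

Apply Lemma 9 with $m=1+\frac12\ln B$ to the correspondingly rescaled method, and put
$$\mathcal F(x):=\frac{\alpha_0b}\alpha\,\mathcal F_V(x/b),\qquad b:=\frac R{2\sqrt d}.$$
This operator is monotone, has modulus $\alpha$, and has a zero of norm at most $R$. Its Lipschitz constant is at most $2\alpha_0e^{2m}/\alpha\le B/\alpha\le L$. The tolerances of Lemma 9 become
$$\delta'=\frac{\alpha_0R}{40\alpha}\min\Big\{\frac1{\sqrt d},\frac{m^2}d\Big\},\qquad\varepsilon'=\frac{e^{-m}}{4\sqrt2}\,\delta'R.$$

Let $c_1=\alpha_0/640$ and $c_0=c_1^2/8$. Since $1+\ln B\le2m$, the bound $d=2N\le2c_0\Phi$ implies $\max\{\sqrt d,\ d/m^2\}\le c_1A$. This means $\delta'\ge16\delta$. Consequently
$$\varepsilon'\ge e^{1-m}\delta R=\delta R/\sqrt B\ge\varepsilon.$$
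Every $(\delta,\varepsilon)$-solution is thus a $(\delta',\varepsilon')$-solution, and the claim follows. □

**Remark 1.** The sets $O_k(V)$ are open, so the operators compared in Lemma 5 agree near each query. Both lower bounds therefore remain valid if a call also returns the Jacobian wherever it exists. This covers the Newton-type auxiliary operators discussed in [15]. ◇

Call *complexity* the least $N\ge1$ for which, in every dimension, some method with $N$ calls succeeds on every admissible problem with probability at least $1/2$. Propositions 1 and 2 and Theorems 1 and 2 give the following result.

**Corollary 1.** *Let $A\ge1$. Up to absolute constant factors:*

1. *Under (A.1)–(A.3), the complexity of finding a $\delta$-solution is $A^2$, even if $\mathcal F$ is $(1/\alpha)$-Lipschitz.*
2. *Under (A.1)–(A.5) and for $0\le\varepsilon\le\delta R$, the complexity of finding a $(\delta,\varepsilon)$-solution is*
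$$\min\Big\{A^2,\ A\Big(1+\ln\min\Big\{\alpha L,\frac{\delta R}\varepsilon\Big\}\Big)^2\Big\}.$$

## 5 Concluding Remarks

Corollary 1 measures what is lost when co-coercivity, with its complexity of order $A$, is replaced by the inequalities of [15].

- If non-monotone operators are admitted, no method improves on the order $A^2$ of the plain APP.
- The same holds for monotone operators when $\varepsilon=0$ and $\ln(\alpha L)\ge\sqrt A$.
- For monotone operators with $B$ a fixed positive power of $A$, the order is $A(1+\ln A)^2$. This includes multi-valued operators with $\varepsilon=\alpha\delta^2$.
- For monotone operators, the order $A$ is recovered as $A\to\infty$ exactly when $B$ stays bounded.

The lower bounds apply to the extended APP with any Bregman-like function and any auxiliary operators built from the observed values and Jacobians of $\mathcal F$. They require large dimension, and they do not concern methods that are given the resolvent of $\mathcal F$. We make no claim that they hold within the smaller class of gradient operators.

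Algorithm 1 uses $\alpha$ and $R$. Its auxiliary problems have a quadratic distance, so it has no interior point effect. The constants have not been optimized.
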